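\documentclass[10pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{natbib}
\setcitestyle{authoryear,open={[},close={]}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\inr}[2]{\langle #1, #2 \rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\title{A Short Analysis of the Search Problem in Mixture Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The whitening method of Ray, Neeman, Sanghavi and Shakkottai estimates one component of a mixture from three moment estimates and a vector of side information. Their main theorem bounds its error linearly in the error of the moments. We prove such a bound in under a page, with Weyl's inequality as the only imported result. The proof follows a single vector in $\R^k$ and never compares a true singular subspace or whitening matrix with an empirical one.

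Our bound holds at every scale and has sharp dependence on the singular values of the second moment. It implies both published inequalities in their original form, with an explicit constant that is universal once the units are normalized. We show by example that some normalization is necessary: without one, the published statement is false.
\end{abstract}

\section{Introduction}

In the \textbf{search problem} for a mixture model, one wants the parameters of a single component and has a hint as to which one. In a topic model, for instance, the hint may be a word that is likelier under the desired topic than under the others. \citet{RNSS} introduced this problem and solved it by the \emph{whitening method}, which whitens one moment matrix by another and takes the top eigenvector. Their main result (Theorem~1 of their paper) says that moment errors of size $\epsilon$ produce parameter errors of size $O(\epsilon)$, with no explicit dependence on the dimension or on the number of components. Their finite-sample analysis contains six lemmas and five applications of Wedin's theorem.

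{\bf Main contributions:} We replace that analysis by one short lemma. Up to an immediate error term, the two quantities that the algorithm computes are linear functions of the same vector $z\in\R^k$. The eigenvector equation, once shifted, says that a diagonal matrix whose kernel is spanned by $e_1$ nearly annihilates $z$. Hence $z\approx e_1$, and both error bounds follow (Theorem~\ref{thm:main}).

The published inequalities are a direct consequence (Corollary~\ref{cor:published}). One correction is unavoidable. They are stated with a universal constant, but they do not respect changes of scale, and no constant works at all scales (Proposition~\ref{prop:scale}). We prove them with an explicit constant for every instance in which the hint singles out the target, and with the constant $180$ after a normalization.

\subsection{Related Work}

{\bf The search problem:} The algorithm and its correctness on exact moments are due to \citet{RNSS}. Our shift borrows an idea from their second algorithm, the cancellation method: a suitable combination of the two moment matrices is positive semi-definite and omits the target component. The inner-product formula for the scalar $a$ in~\eqref{eq:outputs} appears in the community search algorithm of \citet{RSS}.

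{\bf Perturbation of whitening:} Apart from the original proof, the closest analysis that we know is that of \citet[Appendix~C]{HK}. It is adapted to subspace clustering in \citet[Appendix~F]{RNSS}; see also \citet[Section~3.5.3]{JGKA} for a general treatment of whitening errors. From \citet{HK} we take the observation that the empirical whitening matrix nearly whitens the true second moment. Bounding an eigenvector error by a residual divided by a gap is the classical idea behind the theorem of \citet{DK}. We need it only for a diagonal matrix, where it is immediate.

\section{Basic Idea and Algorithm}

{\bf Setting:} The components $\mu_1,\dots,\mu_k\in\R^d$ are linearly independent, and the weights $\alpha_i>0$ sum to one. Given $v\in\R^d$, put $\lambda_i=\inr{\mu_i}{v}$ and
\[
m=\sum_i\alpha_i\mu_i,\qquad A=\sum_i\alpha_i\mu_i\mu_i^T,\qquad B=\sum_i\alpha_i\lambda_i\mu_i\mu_i^T .
\]
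Let $\sigma_1\ge\dots\ge\sigma_k>0$ be the non-zero eigenvalues of $A$, and let $R=\max_i\|\mu_i\|$. Norms are Euclidean or spectral. We observe a vector $\hat m$ and symmetric matrices $\hat A,\hat B$ such that
\begin{equation}\label{eq:eps}
\max\{\|\hat A-A\|,\|\hat B-B\|,\|\hat m-m\|\}\le\epsilon<\sigma_k/4 .
\end{equation}

{\bf Side information:} The vector $v$ singles out the first component, meaning that
\[
\gamma:=\lambda_1-\max_{i\ne1}\lambda_i>0
\]
(for $k=1$, read $1/\gamma=0$). \citet{RNSS} quantify this by asking that, for some $\delta>0$,
\begin{equation}\label{eq:delta}
\lambda_1\ge(1+\delta)\lambda_i\quad\text{for all } i\ne1 .
\end{equation}
When $\lambda_1>0$, this gives $\gamma\ge\lambda_1\delta/(1+\delta)>0$. When $\lambda_1\le0$, it allows all the $\lambda_i$ to coincide, in which case $B$ is a multiple of $A$ and carries no information. So $\gamma>0$ must then be assumed, as it is in their exact-moment lemma.

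\subsection{The Whitening Method}

\begin{algorithm}[ht]
\caption{The whitening method of \citet{RNSS}.}\label{alg}
\begin{algorithmic}[1]
\Require $\hat A,\hat B,\hat m$
\State $D\gets$ the diagonal matrix of the $k$ largest singular values of $\hat A$
\State $V\gets$ a $d\times k$ matrix of corresponding orthonormal singular vectors
\State $u\gets$ a unit eigenvector for the largest eigenvalue of $D^{-1/2}V^T\hat BVD^{-1/2}$
\State $w\gets VD^{1/2}u$ and $E\gets VD^{1/2}(u^\perp)$
\State $a\gets$ the unique scalar with $VV^T\hat m-aw\in E$
\State \Return $\hat\mu_1=w/a$ and $\hat\alpha_1=a^2$
\end{algorithmic}
\end{algorithm}

The output does not depend on the sign of $u$, and our results hold however ties are broken.

\begin{theorem}\label{thm:main}
Assume $\gamma>0$ and~\eqref{eq:eps}, and define
\[
\rho=\frac{\epsilon}{\sigma_k}\Big(1+\frac{1+|\lambda_1|}{\gamma}\Big),\qquad
\Delta=5\rho+\frac{2\epsilon}{\sqrt{\sigma_k}} .
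\]
If $\Delta<\sqrt{\alpha_1}$, then the output of Algorithm~\ref{alg} satisfies
\[
\|\hat\mu_1-\mu_1\|\le2\sqrt{\sigma_1}\,\big|\hat\alpha_1^{-1/2}-\alpha_1^{-1/2}\big|+7\sqrt{\frac{\sigma_1}{\alpha_1}}\,\rho,
\qquad
|\hat\alpha_1-\alpha_1|\le3\sqrt{\alpha_1}\,\Delta .
\]
\end{theorem}

The next statement is the main theorem of \citet{RNSS} with its constant made explicit. The two inequalities and the smallness hypothesis are exactly theirs. Their assumption that $\hat A$ is positive semi-definite is not needed.

\begin{corollary}\label{cor:published}
Assume $\gamma>0$, \eqref{eq:eps} and~\eqref{eq:delta}. Let
\[
\eta=\frac{\epsilon\sigma_1}{\delta\sigma_k^{5/2}},\qquad
K=\delta\Big(1+\frac{1+|\lambda_1|}{\gamma}\Big)\frac{\sigma_k^{3/2}}{\sigma_1},\qquad
C\ge15(1+R)(1+K).
\]
If the right side of~\eqref{eq:alpha} is at most $\alpha_1$, then
\begin{align}
\|\mu_1-\hat\mu_1\|&\le CR\,\big|\alpha_1^{-1/2}-\hat\alpha_1^{-1/2}\big|+C\sqrt{\frac{\sigma_1}{\alpha_1}}\,\eta,\label{eq:mu}\\
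|\alpha_1-\hat\alpha_1|&\le\frac{C\sqrt{\alpha_1}(\alpha_1R+\eta)}{\sigma_k}\Big(\eta+R\frac{\epsilon}{\sigma_k}+\epsilon\Big).\label{eq:alpha}
\end{align}
In particular, the universal constant $C=180$ is admissible whenever
\begin{equation}\label{eq:normal}
R\le1,\qquad\delta\le1,\qquad\lambda_1>0,\qquad\text{and either }\lambda_1\ge\sqrt{\sigma_k}\text{ or }\gamma\ge\delta .
\end{equation}
\end{corollary}

For $\lambda_1>0$, condition~\eqref{eq:normal} is a choice of units. Multiplying the $\mu_i$ by $c>0$ and $v$ by $c'>0$ turns $(m,A,B)$ into $(cm,c^2A,c^3c'B)$. Scaling the estimates likewise turns the output into $(c\hat\mu_1,\hat\alpha_1)$. One can therefore arrange $R=\lambda_1=1$, with $\epsilon$ measured in the new units, and replace $\delta$ by $\min\{\delta,1\}$. Without a normalization, the constant cannot be universal.

\begin{proposition}\label{prop:scale}
For any $R,\delta,\lambda_1>0$ there is an instance with these parameters and $\gamma=\lambda_1$ that has the following property. If \eqref{eq:mu} holds for all sufficiently small $\epsilon$ and all inputs satisfying~\eqref{eq:eps} with $\hat A$ positive semi-definite, then $C\ge R\delta/(\sqrt3\,\lambda_1)$.
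\end{proposition}

Theorem~\ref{thm:main} and Corollary~\ref{cor:published} are proved in Appendix~\ref{app:proof}, and Proposition~\ref{prop:scale} in Appendix~\ref{app:examples}. The idea is already visible on exact moments. Let $W$ be the $d\times k$ matrix with columns $\sqrt{\alpha_i}\mu_i$, let $s$ be the unit vector $(\sqrt{\alpha_1},\dots,\sqrt{\alpha_k})^T$, and let $N=\diag(0,\lambda_1-\lambda_2,\dots,\lambda_1-\lambda_k)$. Then
\begin{equation}\label{eq:factor}
m=Ws,\qquad A=WW^T,\qquad\lambda_1A-B=WNW^T .
\end{equation}
From a run of the algorithm, define
\begin{equation}\label{eq:defs}
H=VD^{-1/2},\qquad G=W^TH\in\R^{k\times k},\qquad x=Hu,\qquad z=Gu=W^Tx .
\end{equation}
If $\epsilon=0$, then $G$ is orthogonal and $u$ is the bottom eigenvector of $\lambda_1I-H^TBH=G^TNG$. So $Nz=0$, and $z=e_1$ up to sign. It follows that $w=Wz=\sqrt{\alpha_1}\mu_1$ and $a=\inr sz=\sqrt{\alpha_1}$. The step to $Nz=0$ uses only the invertibility of $G$. This is why, for $\epsilon>0$, there is no need to correct $G$ to an orthogonal matrix.

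\subsection{Comparison}

{\bf The proofs:} \citet[Appendix~D]{RNSS} whiten $A$ and $\hat A$ separately. They compare the two singular subspaces and the two spectra, build an approximate isometry between the whitened spaces, round it to an orthogonal matrix, and perturb the eigenvector twice. Three more lemmas control the oblique decomposition that defines $a$. The route of \citet{HK} constructs the exact whitening matrix $H(H^TAH)^{-1/2}$, bounds the errors in whitening and unwhitening, and then applies an eigenvector perturbation theorem. Our proof has no second whitening matrix, no subspace comparison and no separate argument for $a$.

{\bf The normalization:} The original proof uses one implicitly at two points. It divides a matrix perturbation by $\delta$ where the eigenvalue gap is $\gamma$. In undoing the whitening, it uses $\|D^{-1/2}\|$ in place of $\|D^{1/2}\|$, which is harmless when $R\le1$.

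{\bf The rates:} For fixed $\alpha_1,\lambda_1,\gamma$, with $\sigma_k\le1$ and $\epsilon$ small, Theorem~\ref{thm:main} gives $\|\hat\mu_1-\mu_1\|\lesssim\epsilon\,\sigma_1^{1/2}/\sigma_k$. \citet{RNSS} report the factor $\sigma_1^{3/2}/\sigma_k^{5/2}$ and suspect that it is not the true order. Appendix~\ref{app:examples} shows that the algorithm attains the factor $\sigma_1^{1/2}/\sigma_k$.

\section{Conclusion and Discussion}

The stability of the whitening method reduces to one estimate on the vector $z$, whose coordinates measure how much of each component enters the output. We have treated only this method. The guarantees of \citet{RNSS} for cancellation and for subspace clustering are separate results.

\appendix

\section{Finite-sample Analysis}\label{app:proof}

We use the notation~\eqref{eq:factor}--\eqref{eq:defs} and \emph{Weyl's inequality}: the $j$th largest eigenvalues of two symmetric matrices $X,Y$ differ by at most $\|X-Y\|$. By~\eqref{eq:eps}, the top $k$ eigenvalues of $\hat A$ exceed $3\sigma_k/4$, and the others are less than $\sigma_k/4$ in absolute value. Hence
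\begin{equation}\label{eq:H}
\hat AV=VD,\qquad H^T\hat AH=I,\qquad\|H\|^2\le\frac{4}{3\sigma_k}.
\end{equation}
Choose the sign of $u$ so that $z_1\ge0$.

\begin{lemma}\label{lem:z}
If $\gamma>0$ and \eqref{eq:eps} holds, then $\|z-e_1\|\le5\rho$.
\end{lemma}

\begin{proof}
Let $\theta=4\epsilon/(3\sigma_k)<1/3$. By~\eqref{eq:H}, $\|G^TG-I\|=\|H^T(A-\hat A)H\|\le\theta$. So $\big|\|z\|-1\big|\le\theta$, and every singular value of the square matrix $G$ is at least $\sqrt{2/3}$. By~\eqref{eq:factor} and~\eqref{eq:H},
\[
\lambda_1I-H^T\hat BH=H^T(\lambda_1\hat A-\hat B)H=G^TNG+F,\qquad\text{where }\|F\|\le(1+|\lambda_1|)\theta .
\]
The vector $u$ is an eigenvector for the least eigenvalue $\nu$ of this matrix. Since $G^TNG$ is positive semi-definite and singular, Weyl's inequality gives $|\nu|\le\|F\|$. Thus $G^TNz=\nu u-Fu$ has norm at most $2\|F\|$, and
\[
r:=\Big(\sum_{i\ge2}z_i^2\Big)^{1/2}\le\frac{\|Nz\|}{\gamma}\le\frac{\sqrt{3/2}\,\|G^TNz\|}{\gamma}\le\frac{\sqrt6\,(1+|\lambda_1|)\,\theta}{\gamma}.
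\]
Because $z_1\ge0$, we have $\big\|z-\|z\|e_1\big\|^2=2\|z\|(\|z\|-z_1)\le2(\|z\|^2-z_1^2)=2r^2$. Therefore $\|z-e_1\|\le\sqrt2\,r+\theta\le\frac43\sqrt{12}\,\rho\le5\rho$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

The vector $x=VD^{-1/2}u$ lies in the range of $V$, is orthogonal to $E$, and satisfies $\inr xw=1$. Pairing it with $VV^T\hat m-aw\in E$ gives $a=\inr{\hat m}{x}$. Also $w=\hat Ax$, by~\eqref{eq:H}. So~\eqref{eq:factor} yields
\begin{equation}\label{eq:outputs}
w=\hat Ax=Wz+(\hat A-A)x,\qquad a=\inr{\hat m}{x}=\inr sz+\inr{\hat m-m}{x}.
\end{equation}
In each formula the last term has size at most $\epsilon\|H\|\le2\epsilon/\sqrt{\sigma_k}\le2\sqrt{\sigma_1}\,\rho$. Since $\|W\|=\sqrt{\sigma_1}$ and $\|s\|=1$, Lemma~\ref{lem:z} gives
\[
\|w-\sqrt{\alpha_1}\mu_1\|\le7\sqrt{\sigma_1}\,\rho,\qquad|a-\sqrt{\alpha_1}|\le\Delta .
\]
As $\Delta<\sqrt{\alpha_1}$, we have $0<a<2\sqrt{\alpha_1}$. Hence $a=\hat\alpha_1^{1/2}$ and $|\hat\alpha_1-\alpha_1|\le(a+\sqrt{\alpha_1})\Delta\le3\sqrt{\alpha_1}\Delta$. The bound on $\hat\mu_1$ follows from $\|w\|\le\sqrt{\sigma_1+\epsilon}\le2\sqrt{\sigma_1}$ and the identity
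\[
\hat\mu_1-\mu_1=\big(\hat\alpha_1^{-1/2}-\alpha_1^{-1/2}\big)w+\alpha_1^{-1/2}\big(w-\sqrt{\alpha_1}\mu_1\big).\tag*{$\square$}
\]

\subsection{Proof of Corollary~\ref{cor:published}}

By definition $\rho=K\eta$. The least eigenvalue of $W^TW$ is $\sigma_k$, so $\sigma_k\le\|We_1\|^2\le\alpha_1R^2$. Also $\sigma_1\le\tr A\le R^2$. Using $C\ge15KR$ and $C\ge6R$, we get
\[
3\Delta=15K\eta+6\sqrt{\sigma_k}\,\frac{\epsilon}{\sigma_k}
\le\frac CR\Big(\eta+R\frac{\epsilon}{\sigma_k}\Big)
\le\frac{C\alpha_1R}{\sigma_k}\Big(\eta+R\frac{\epsilon}{\sigma_k}\Big).
\]
Thus $3\sqrt{\alpha_1}\Delta$ is at most the right side of~\eqref{eq:alpha}, which is at most $\alpha_1$. So Theorem~\ref{thm:main} applies and gives~\eqref{eq:alpha}. It gives~\eqref{eq:mu} as well, because $2\sqrt{\sigma_1}\le CR$ and $7\rho\le C\eta$.

Under~\eqref{eq:normal} we have $\sigma_k^{3/2}/\sigma_1\le\sqrt{\sigma_k}\le1$ and $\delta\lambda_1/\gamma\le1+\delta\le2$. Hence $K\le3+\delta\sqrt{\sigma_k}/\gamma\le5$, and $15(1+R)(1+K)\le180$. \qed

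\section{Examples}\label{app:examples}

Neither example is used in Appendix~\ref{app:proof}. In both, $\hat A=A$ and $\hat m=m$.

\subsection{Proof of Proposition~\ref{prop:scale}}

Take $k=d=3$, $\alpha_i=1/3$, $\mu_i=Re_i$ and $v=(\lambda_1/R)e_1$. Then $\lambda_2=\lambda_3=0$, so \eqref{eq:delta} holds for every $\delta$. With $\sigma=R^2/3$ we have $A=\sigma I$ and $B=\lambda_1\sigma e_1e_1^T$. For small $\phi>0$, put
\[
f=(e_2-e_3)/\sqrt2,\qquad p=e_1\cos\phi+f\sin\phi,\qquad\hat B=\lambda_1\sigma pp^T .
\]
We may take $\epsilon=\|\hat B-B\|=\lambda_1\sigma\sin\phi$, so that $\eta=\sqrt3\,\lambda_1\sin\phi/(R\delta)$. The algorithm finds $w=\sqrt\sigma\,p$ and $a=\inr mp/\sqrt\sigma=\cos\phi/\sqrt3$, and returns $\hat\mu_1=\mu_1+Rf\tan\phi$. Inequality~\eqref{eq:mu} now reads
\[
R\tan\phi\le\sqrt3\,CR\Big(\frac1{\cos\phi}-1\Big)+\frac{\sqrt3\,C\lambda_1}{\delta}\sin\phi .
\]
Divide by $\phi$ and let $\phi\to0$. \qed

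\medskip
For any fixed $C$, all hypotheses of the published theorem hold here once $\phi$ is small. So $C$ must diverge when any one of $R$, $\delta$, $1/\lambda_1$ does and the other two stay fixed. When $R=1$ and $\lambda_1\le1\le\delta$, the lower bound is at least $K/3$, while Corollary~\ref{cor:published} allows $C=60K$.

\subsection{Sharpness in the Singular Values}

Fix $\sigma_1\ge\sigma_2>0$ and $0<\gamma\le1$. Take $k=d=2$, $\alpha_1=1/5$ and $\alpha_2=4/5$, and let the columns of $W$ be $(\sqrt{\sigma_1/2},\pm\sqrt{\sigma_2/2})^T$, so that $A=\diag(\sigma_1,\sigma_2)$. Choose $v$ with $\lambda_1=1$ and $\lambda_2=1-\gamma$, and let $\hat B=B-\epsilon e_2e_2^T$. Then $G$ is orthogonal, and $z$ is the top eigenvector of
\[
GH^T\hat BHG^T=\begin{pmatrix}1&0\\0&1-\gamma\end{pmatrix}-\frac{\epsilon}{2\sigma_2}\begin{pmatrix}1&-1\\-1&1\end{pmatrix}.
\]
So $z=(\cos\phi,\sin\phi)^T$, where $2\phi=\arctan(\epsilon/(\gamma\sigma_2))$. The first coordinates of $\mu_1$ and $\mu_2$ differ by $\sqrt{5\sigma_1/8}$. By~\eqref{eq:outputs}, as $\epsilon\to0$,
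\[
\|\hat\mu_1-\mu_1\|=\frac{2\sin\phi}{\cos\phi+2\sin\phi}\,\|\mu_2-\mu_1\|\ge\big(\sqrt{5/8}-o(1)\big)\frac{\epsilon\sqrt{\sigma_1}}{\gamma\sigma_2}.
\]
For $\sigma_2\le1$ this matches Theorem~\ref{thm:main} up to a universal factor.

\end{document}
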